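# How Near Must a Markov Near-Potential Game Be? An Exponential Threshold for Decentralized Actor-Critic Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov near-potential function measures, through a closeness parameter $\kappa$, how far a Markov game is from having a potential. We ask how small $\kappa$ and the exploration rate $\theta$ must be for decentralized actor-critic learning to stay near equilibrium. For games with $n$ states the answer is $e^{-\Theta(n)}$. In every game with positive transition probabilities, the limiting Nash gap is almost surely at most $K(\kappa+\theta)^{1/4}$, where $K$ is singly exponential in $n$. No assumption on the equilibrium set is needed. Conversely, we construct two-player games with a fixed number of actions and exponentially small $\kappa$ in which, with positive probability, the Nash gap is at least $1/10$ infinitely often. The same happens in exact team games, where exponentially rare exploration is the only perturbation. We also show that Markov $\alpha$-potential functions and near-potential functions are equivalent up to polynomial factors, and that ignoring small advantages removes the exponential loss.

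## 1 Introduction

In a Markov potential game, a single function records the incentives of all players and serves as a Lyapunov function for learning. Maheshwari, Wu and Sastry [1] carried this idea to general-sum games. Their Markov near-potential function (MNPF) matches the derivatives of the players' values up to an error $\kappa$. They used it to analyze the decentralized actor-critic algorithm of [2], in which each player explores with probability $\theta$.

The existing guarantees do not say how small these two errors must be. The first theorem of [1] gives convergence to a superlevel set of the MNPF, which may contain policies far from equilibrium. The second gives convergence to a neighborhood of an equilibrium, provided that the equilibria are finite in number and $\kappa$ is below a game-dependent threshold. Both follow the static theory of Candogan, Ozdaglar and Parrilo [4]. Even for $\kappa=0$, the conclusion in [2] that the policies approach approximate equilibria requires an additional assumption on superlevel sets. For other algorithms, there are regret and finite-time last-iterate bounds in Markov $\alpha$-potential games [3, 6], and a limiting gap of order $\theta/(1-\gamma)^2$ in team games [5]. The exponential lower bounds of [7, 8] for potential games concern the time needed to reach equilibrium.

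This work determines the tolerance of the actor-critic algorithm as a function of the number of states. An exponentially small value of $\kappa+\theta$ always keeps the policies near equilibrium (Theorem 1). In the worst case, each of $\kappa$ and $\theta$ must be exponentially small (Theorem 2). In particular, for every small $\theta$ there is a two-player team game with $O(\log(1/\theta))$ states in which a constant Nash gap recurs forever with positive probability. This separates the algorithm exponentially from that of [5]. The upper bound extends to Markov $\alpha$-potential games (Proposition 1), and it becomes polynomial if players ignore small advantages (Proposition 2).

The lower bound uses continuation values as an amplifier. A tiny disagreement between the players drives a cycle of Shapley's type [9] in one state, so the value of that state oscillates slightly. (A slow cycle of this kind appears in [4, Example 1.2].) The oscillating value enters the payoffs of a second state, where the players have a common reward. Each oscillation moves them down a long staircase, and from the bottom they jump to the top. The value of the second state therefore oscillates more slowly and with a larger amplitude. We then repeat the construction, as in Figure 1. Staircase payoff matrices are used in [7, 8], and the periodic unlocking of steps is modeled on the ratchets of statistical physics [10].

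$$\underbrace{\boxed{\text{clock}}}_{\rho^{L}}\longrightarrow\underbrace{\boxed{\text{ratchet }1}}_{\rho^{L-1}}\longrightarrow\cdots\longrightarrow\underbrace{\boxed{\text{ratchet }L}}_{1}$$

*Figure 1: Each box is one state. Arrows show how continuation values propagate. Labels give the order of their oscillation, with $\rho\le1/2$.*

For the upper bound, we show that the MNPF maps the approximate equilibria to a set of small measure. This is a quantitative Sard theorem in the spirit of Yomdin [11]. Near-critical values were used in a similar way for biased gradient methods in [12, 13]. We obtain a constant that is uniform over games and singly exponential by treating the values as unknowns in the Bellman equations and applying [14, 15].

**Notations.** We write $\Delta(X)$ for the set of distributions on $X$, $\|\cdot\|$ for the Euclidean norm, and $\mathbb 1[\cdot]$ for an indicator. Functions of actions are extended to mixed actions by expectation. The letter $C$ denotes absolute constants.

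## 2 Setup

A Markov game has $N\ge2$ players, a set $S$ of $n$ states, action sets $A_i$ of size at most $m$, rewards $r_i(s,a)\in[-1,1]$, transition probabilities $P(s'|s,a)$, and a discount factor $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$ and $p=\min P(s'|s,a)\le1/n$. It is a *team game* if all $r_i$ coincide.

For a stationary policy profile $\pi\in\Pi=\prod_i\Delta(A_i)^S$, let $V_i(s,\pi)$ be player $i$'s expected discounted reward from state $s$. Define

$$Q_i(s,a_i;\pi)=r_i(s,a_i,\pi_{-i})+\gamma\sum_{s'}P(s'|s,a_i,\pi_{-i})V_i(s',\pi),\qquad \mathrm{Adv}_i=Q_i-V_i .$$

Let $g_s(\pi)=\max_{i,a_i}\mathrm{Adv}_i(s,a_i;\pi)\ge0$ and $g=\max_s g_s$.

**Definition 1 (Nash gap).** $\mathrm{Gap}(\pi)=\max_{i,s,\pi_i'}\,[V_i(s,\pi_i',\pi_{-i})-V_i(s,\pi)]$.

Let $h^\pi_{s_0}(s)$ be the expected discounted number of visits to $s$ from $s_0$. The performance difference lemma (see the appendix of [1]) states that, for $\pi'=(\pi_i',\pi_{-i})$,

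$$V_i(s_0,\pi')-V_i(s_0,\pi)=\sum_s h^{\pi'}_{s_0}(s)\,\pi_i'(s)^\top\mathrm{Adv}_i(s;\pi).\tag{1}$$

Hence $\mathrm{Gap}\le Hg$. The same identity for joint actions shows that, for all $\pi,\pi'$,

$$\|V_i(\pi)-V_i(\pi')\|_\infty,\ \|Q_i(\pi)-Q_i(\pi')\|_\infty\ \le\ H^2\max_s\sum_j\|\pi_j(s)-\pi_j'(s)\|_1.\tag{2}$$

## 3 Markov Near-potential and $\alpha$-potential Functions

**Definition 2 ([1, 3]).** A bounded function $\Phi:S\times\Pi\to\mathbb R$ is an *MNPF with closeness parameter $\kappa$* if, for all $s,i,\pi,\pi_i'$,

$$\big|(\Phi-V_i)(s,\pi_i',\pi_{-i})-(\Phi-V_i)(s,\pi)\big|\le\kappa\|\pi_i'-\pi_i\|.$$

It is a *Markov $\alpha$-potential function* if the left side is always at most $\alpha$.

An MNPF is an $\alpha$-potential function with $\alpha=\sqrt{2n}\,\kappa$ [1]. A uniform bound on a function does not control its derivatives. Nevertheless, a converse holds after changing the function.

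**Proposition 1.** *A game with a Markov $\alpha$-potential function has an MNPF with $\kappa=(2N+1)H\sqrt{nm}\,\alpha$.*

*Proof.* Fix the initial state, and let $\Psi$ be the $\alpha$-potential function. Let $Z(\pi)=\det(I-\gamma P_\pi)>0$, where $P_\pi$ is the transition matrix under $\pi$. A block $\pi_j(s)$ enters only row $s$ of the Bellman system, and does so affinely. By Cramer's rule, $Z$ and each $ZV_i$ are affine in every block.

For a function $F$ on $\Pi$, define $M_iF$ by requiring that $Z\cdot M_iF$ be affine in each block of player $i$ and agree with $ZF$ when $\pi_i$ is deterministic. Then $M_i1=1$ and $M_iV_i=V_i$. Moreover, $M_iF(\pi)$ is a convex combination of the values of $F(\cdot,\pi_{-i})$ at deterministic policies. Applying this to $\Psi-V_i$ gives $\|M_i\Psi-\Psi\|_\infty\le\alpha$.

Set $\Phi=M_1\cdots M_N\Psi$. Then $\|\Phi-\Psi\|_\infty\le N\alpha$, and $Z\Phi$ is affine in every block. Thus $F=\Phi-V_i$ varies by at most $(2N+1)\alpha$ when only $\pi_i$ changes. Vary the single block $x=\pi_i(s)$, and write $F_a,Z_a$ for the values at its vertices. Then

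$$F(x')-F(x)=\sum_a(x_a'-x_a)\frac{Z_a}{Z(x')}\big(F_a-F(x)\big).$$

The $(s,s)$ cofactor of $I-\gamma P_\pi$ does not depend on $x$, and its ratio to $Z$ is $h_s^\pi(s)\in[1,H]$. Hence $Z_a/Z(x')\le H$. Changing one block at a time and using $\|\cdot\|_1\le\sqrt{nm}\,\|\cdot\|$ completes the proof. ∎

Given an MNPF, put $\phi(\pi)=\frac1n\sum_{s}\Phi(s,\pi)$ and $h^\pi(s)=\frac1n\sum_{s_0}h_{s_0}^\pi(s)\in[1/n,H]$. Changing one player at a time shows that $\phi$ is Lipschitz. By (1) and the smoothness of the values, it also gives

$$\Big|\phi(\pi')-\phi(\pi)-\sum_{i,s}h^\pi(s)\,(\pi_i'(s)-\pi_i(s))^\top\mathrm{Adv}_i(s;\pi)\Big|\le\kappa\sum_i\|\pi_i'-\pi_i\|+O(\|\pi'-\pi\|^2).\tag{3}$$

## 4 Decentralized Actor-Critic Learning

### 4.1 Algorithm and Preliminaries

For $\theta\in(0,1)$, let $\pi_i^\theta(s)=(1-\theta)\pi_i(s)+\theta\,\mathrm{Unif}(A_i)$. Let $\nu^t(s)$ and $\nu_i^t(s,a_i)$ count the occurrences of $s$ and $(s,a_i)$ before stage $t$.

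**Algorithm 1 ([1, 2]).** Start with $q_i^0=0$ and uniform $\pi_i^0$. At stage $t\geq 0$, each player independently draws $a_i^t\sim\pi_i^{t,\theta}(s^t)$, observes its reward and $s^{t+1}$, and sets

$$\begin{aligned}
q_i^{t+1}(s^t,a_i^t)&=q_i^t(s^t,a_i^t)+\nu_i^{t+1}(s^t,a_i^t)^{-c_1}\big[r_i(s^t,a^t)+\gamma\,\pi_i^t(s^{t+1})^\top q_i^t(s^{t+1})-q_i^t(s^t,a_i^t)\big],\\
\pi_i^{t+1}(s^t)&=(1-\lambda^t)\pi_i^t(s^t)+\lambda^tb_i^t,\qquad \lambda^t=\beta\,\nu^{t+1}(s^t)^{-c_2}.
\end{aligned}$$

Here $b_i^t$ is any distribution, determined by the history, on the *greedy* actions $\arg\max q_i^t(s^t,\cdot)$. All other entries are unchanged.

**Assumption 1.** $p>0$, $0<c_1<c_2\le1$, and $0<\beta\le1$.

This assumption is in force throughout. These power-law step sizes satisfy the conditions of [1].

The critic estimates $Q_i^\theta(\pi):=Q_i(\cdot\,;\pi_i,\pi_{-i}^\theta)$, which includes the exploration of the other players but not that of player $i$. Almost sure tracking is proved in [2]. We need a conditional version, which is proved in the appendix.

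For an interval $J$ of stages, put

$$\Lambda_s(J)=\sum_{t\in J}\lambda^t\,\mathbb 1[s^t=s],\qquad B(J)=\beta\sum_{t\in J}(t+1)^{-c_2}.$$

Call a history of the first $T$ stages *balanced* if $\nu^T(s)\ge3pT/4$ for all $s$. By Azuma's inequality, this has probability $1-o(1)$ as $T\to\infty$, uniformly in $\beta$ and $\pi^0$.

**Lemma 1.** *For each $\epsilon\in(0,1)$ there is $T_0$, independent of $\beta$ and $\pi^0$, with the following property. Conditionally on any balanced history of length $T\ge T_0$, with probability at least $1-\epsilon$ there is $T'\ge T$ such that:*

*(i) $\lambda^t\le(2\beta/p)(t+1)^{-c_2}\le\epsilon$ for all $t\ge T$, and $\sum_{T\le t<T'}\lambda^t\le\epsilon$;*

*(ii) $\Lambda_s(J)\ge(p/2)B(J)-\epsilon$ for all $s$ and all intervals $J\subset[T,\infty)$;*

*(iii) $\|q_i^t-Q_i^\theta(\pi^t)\|_\infty\le\epsilon$ for all $i$ and all $t\ge T'$.*

*This remains true if players skip some policy updates, depending on the history.*

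In particular, almost surely, for every $\epsilon$ the properties (i)–(iii) hold with some $T$ and $T'$.

### 4.2 Guarantees on the Nash Gap

**Theorem 1.** *If the game has an MNPF with closeness parameter $\kappa$, then almost surely*

$$\limsup_{t\to\infty}\mathrm{Gap}(\pi^t)\le(H/p)^C\,N^{CNmn}\,(\kappa+\theta)^{1/4}.$$

*Proof.* Put

$$\omega=7N^2H^3(\kappa+\theta),\qquad\epsilon_0=16\omega/p^3,\qquad K_0=8NH^2/p.$$

Since $\mathrm{Gap}\le2H$, we may assume $\epsilon_0\le1$. We first show that $\phi$ increases outside $E=\{g\le\epsilon_0\}$, and then bound its oscillation.

By Lemma 1 and (2), for large $t$ we have

$$\|q_i^t-Q_i(\pi^t)\|_\infty\le3NH^2\theta.\tag{4}$$

A greedy action therefore maximizes the advantage up to $6NH^2\theta$. By (3), for large $t$,

$$\phi(\pi^{t+1})-\phi(\pi^t)\ge\lambda^t\big(g_{s^t}(\pi^t)/n-\omega\big).$$

Consider an interval $J=[t,t')$ with $G:=g(\pi^t)\ge\epsilon_0$ and $B(J)\le G/(2K_0)$. Its total step is at most $2B(J)/p$. By (2), each $g_s$ changes by at most $K_0B(J)\le G/2$ on $J$. Apply Lemma 1(ii) to a state attaining $G$, and use $1/n\ge p$. As $t\to\infty$,

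$$\phi(\pi^{t'})-\phi(\pi^t)\ge\Big(\frac{p^2G}4-\frac{2\omega}p\Big)B(J)-o(1)\ge\frac{p^2G}8B(J)-o(1).\tag{5}$$

Let $\phi^-$ and $\phi^+$ be the lower and upper limits of $\phi(\pi^t)$. We claim that $(\phi^-,\phi^+)\subset\phi(E)$. Otherwise, since $\phi(E)$ is compact, it misses some interval $[y-d,y+d]\subset(\phi^-,\phi^+)$ with $d>0$. Choose $B_0\le\epsilon_0/(4K_0)$ so small that $\phi$ varies by less than $d$ on every late interval with $B(J)\le2B_0$. Starting at a late time with $\phi>y$, cut time into intervals with $B(J)\in[B_0,2B_0]$.

An interval that starts with $\phi>y+d$ ends with $\phi>y$. An interval that starts with $\phi\in(y,y+d]$ starts outside $E$, so it also ends with $\phi>y$, by (5). Hence $\phi^-\ge y-d$, a contradiction.

Since $\kappa\le\sqrt{\epsilon_0}$, the claim and Lemma 2 in the appendix give

$$\phi^+-\phi^-\le2H^3N^{CNmn}\sqrt{\epsilon_0}.$$

Finally, let $G^*=\limsup g(\pi^t)$, and suppose that $G^*>2\epsilon_0$. Apply (5) at late times with $g(\pi^t)\ge G^*/2$, letting $B(J)$ approach $G^*/(4K_0)$ from below. This gives $\phi^+-\phi^-\ge(pG^*)^2/(64K_0)$. In all cases, therefore,

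$$G^*\le2\epsilon_0+(8/p)\sqrt{K_0(\phi^+-\phi^-)}.$$

The theorem follows from $\mathrm{Gap}\le Hg$. ∎

The exponential factor disappears if players decline small improvements. This device is classical for discrete improvement dynamics [16], and is also used in [7].

**Proposition 2.** *Let $\tau\ge7nN^2H^3(\kappa+\theta)$. Suppose that player $i$ updates its policy only when $(b_i^t-\pi_i^t(s^t))^\top q_i^t(s^t)\ge\tau$. Then $\pi^t$ converges almost surely to a profile whose Nash gap is at most $2H\tau$.*

*Proof.* For large $t$, (3) and (4) show that each updating player contributes at least

$$\lambda^t\big[(\tau-6NH^2\theta)/n-\sqrt2\,\kappa\big]\ge\lambda^t\omega/2$$

to the first-order increase of $\phi$. Since $\phi$ is bounded, the sum of $\lambda^t$ over the stages with an update is finite. Thus $\pi^t$ has a limit $\pi^\infty$.

If $g_s(\pi^\infty)>2\tau$, then by (4) some player updates at every late visit to $s$. These steps have infinite sum, which is impossible. Hence $g(\pi^\infty)\le2\tau$. ∎

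## 5 An Exponential Lower Bound

**Theorem 2.** *Let $m\ge\max\{128,32/\gamma\}$ be even, let $n\ge4$, and suppose that*

$$\sigma:=\frac5{2\gamma}\Big(\frac{16}{\gamma m}\Big)^{n-3}\le1.$$

*Consider two-player games with $n$ states, $m$ actions per player, and $p=1/(2n)$.*

*(a) There is such a game with an MNPF of closeness parameter $\kappa\le\sqrt m\,H^2\sigma$ in which, for every $\theta\le1/(16m)$ and all step sizes in Assumption 1,*

$$\Pr\big(\mathrm{Gap}(\pi^t)\ge1/10\text{ infinitely often}\big)>0.\tag{6}$$

*(b) For every $\theta\in[2\sigma,1/(16m)]$, there is such a team game, so that $\kappa=0$, in which (6) holds for all step sizes in Assumption 1.*

*In both cases, if $c_2=1$ and $\beta\le1/(100n)$, then with positive probability $\limsup_T\frac1T\sum_{t<T}\mathrm{Gap}(\pi^t)\ge1/20$. If $\pi^0$ is replaced by a suitable deterministic profile, these probabilities tend to one as $\beta\to0$.*

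*Proof.* We define the games, isolate a good event, and analyze the states one after another on that event.

**Construction.** Put $L=n-3$, $\rho=16/(\gamma m)$ and $\xi=1/(16m)$. Define $\delta$ by

$$\log\frac1{40\delta}=64n^2(\log(16m)+1),$$

and put $\eta=\delta/8$. Players 1 and 2 choose $k$ and $l$ in $\{0,\dots,m-1\}$, with arithmetic modulo $m$.

Let $\ell_k=m/2-k$ for $0\le k<m$. The *ratchet matrix* has entries

$$R(k,k)=\ell_k,\qquad R(k+1,k)=\ell_k-2,\qquad R(k,k+1)=\ell_k-7,$$

and all its other entries equal $-m$. The *clock matrices* are

$$\begin{aligned}
U_1(k,l)&=4(-1)^l+\tfrac14\big(\mathbb 1[k=l]+(1+\delta)\mathbb 1[k=l+1]\big),\\
U_2(k,l)&=5+\tfrac14\big((1+\delta)\mathbb 1[k=l]+\mathbb 1[k=l+1]\big).
\end{aligned}$$

The states are $0,1,\dots,L,\mathsf e,\mathsf o$. With probability $1/2$ the next state is uniform on $S$. Otherwise it is the successor given below.

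| State | Reward of both players | Successor |
|---|---|---|
| $j\in\{1,\dots,L\}$ | $\rho^{L-j}R(k,l)/m$ | $j-1$ if $k$ is odd, otherwise $\mathsf o$ |
| $0$ | $\rho^LU_1(k,l)/8$ | $\mathsf e$ with probability $(U_2-U_1)(k,l)/10$, otherwise $\mathsf o$ |
| $\mathsf e$ | see below | $\mathsf o$ |
| $\mathsf o$ | $0$ | $\mathsf o$ |

In game (a), state $\mathsf e$ pays $0$ to player 1 and $\sigma$ to player 2. Then $V_2-V_1$ is the value of the reward $\sigma\mathbb 1[s=\mathsf e]$. By (2), $V_1$ is an MNPF with $\kappa\le\sqrt mH^2\sigma$.

In game (b), state $\mathsf e$ pays both players

$$\sigma-\frac{\sigma}{\theta(1-1/m)}\,\mathbb 1[l\ne0].$$

All rewards lie in $[-1,1]$.

**What the critics estimate.** Let $W_i(s)=V_i(s,\pi_i,\pi_{-i}^\theta)-V_i(\mathsf o,\pi_i,\pi_{-i}^\theta)$. The uniform part of the transitions cancels, so

$$W_i(s)=\mathbb E\big[r_i+\tfrac\gamma2W_i(\text{successor})\big].$$

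Up to a constant, $Q_i^\theta(s,a_i)$ is the same expectation with $a_i$ fixed.

In game (a), $(W_1(\mathsf e),W_2(\mathsf e))=(0,\sigma)$. In game (b), this holds up to an error $1-\pi_2(\mathsf e,0)$, because only player 1's critic counts player 2's exploration.

Substitute the values $(0,\sigma)$, and define the *signals*

$$z_0=U_1(\pi_1(0),\pi_2^\theta(0)),\qquad z_j=\frac8m\Big[R(\pi_1(j),\pi_2^\theta(j))+z_{j-1}\sum_{k\text{ odd}}\pi_1(j,k)\Big].\tag{7}$$

Since $\gamma\rho/16=1/m$, induction gives $W_1(j)=\rho^{L-j}z_j/8$. Up to terms independent of its own action, player $i$ therefore evaluates the following matrices against $\pi_{-i}^\theta$:

$$\frac{\rho^L}8U_i(k,l)\ \text{ at state }0,\qquad\frac{\rho^{L-j}}m\big(R(k,l)+z_{j-1}\mathbb 1[k\text{ odd}]\big)\ \text{ at state }j\ge1.\tag{8}$$

**Step 1: the good event.** Call the policies of both players at $0,\dots,L$, and that of player 2 at $\mathsf e$, *relevant*. Fix a small $\epsilon$. A run is *good* if (i)–(iii) of Lemma 1 hold for some $T,T'$, and every relevant policy gives action $0$ mass at least $1-\epsilon$ at time $T$.

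Consider the history of length $T$ in which the states occur in cyclic order and both players always play $0$. It has positive probability and is balanced for large $T$. All rewards along it are nonnegative, and those at the relevant pairs $(i,s)$ are positive. At these pairs, $q_i(s,0)>0$ after the first visit, while $q_i(s,a_i)=0$ for $a_i\ne0$. The relevant policies thus tend to action $0$ as $T\to\infty$. By Lemma 1, good runs have positive probability.

If instead $\pi^0$ plays $0$ everywhere, take $T$ large and $\beta\le\epsilon/T$. Good runs then have probability at least $1-2\epsilon$.

Fix a good run and consider $t\ge T'$. At time $T'$, the relevant policies give mass at least $1-2\epsilon$ to action $0$. In game (b) this persists at $\mathsf e$ for small $\epsilon$, since $0$ is strictly dominant there for player 2. Hence the critics agree with (8) up to $3\epsilon$, apart from action-independent terms.

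Take $\epsilon\le\eta/2$ so small that $\lambda^t\le1/100$ and the following hold, with the prefactors in (8) removed:

- At state $0$, an action that trails another by more than $(1-\theta)\eta/4$ is not greedy.
- At a state $j\ge1$, an action that trails another by more than $1/2$ is not greedy.

Call an interval $J$ *long* if $\Lambda_s(J)\ge2\log(16m)+1$ for every $s$. Call a sequence $(z^t)_{t\ge T'}$ a *pulse train* if $|z^t|\le5$ and there are times $T'=t_0<t_1<\cdots$ such that

$$(-1)^kz^t\ge-1\ \text{ on }[t_k,t_{k+1}),\qquad(-1)^kz^t\ge3\ \text{ on a long subinterval of }[t_k,t_{k+1}).$$

**Step 2: $z_0$ is a pulse train.** At state $0$, label player 1's action $k$ by $2k$ and player 2's action $l$ by $2l+1$, modulo $2m$. Let $x_u$ be the mass that the owner of label $u$ gives it.

Exploration adds the same amount to the payoff of every action. Up to a constant, label $u$ therefore earns $(1-\theta)Y_u/4$, where $Y_u=(1+\delta)x_{u-1}+x_{u+1}$. Put

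$$D_u=Y_{u+2}-Y_u=\delta x_{u+1}+x_{u+3}-(1+\delta)x_{u-1}.$$

Suppose that $x_{u-1}+x_{u+1}\ge1-\eta$. Then $Y_u\ge1-\eta$ and $Y_u-Y_{u-2}\ge\delta(1-\eta)-2\eta>\eta$. The same player's labels other than $u,u\pm2$ have $Y\le2\eta$. Also, $D_u\le\delta+\eta-x_{u-1}$. We obtain the following rule.

> $(*)$ If $x_{u-1}+x_{u+1}\ge1-\eta$, the greedy actions of the owner of $u$ lie in $\{u,u+2\}$. If also $x_{u-1}\ge2\delta$, only $u$ is greedy.

We show by induction that the run passes through phases $u=1,2,\dots$, where phase $u$ starts with

$$x_u\ge1-\eta,\qquad x_{u-1}+x_{u+1}\ge1-\eta,\qquad x_{u-1}\ge1/20,\tag{9}$$

and ends when $x_{u+1}$ first reaches $1-\eta$. Condition (9) holds for $u=1$ at time $T'$.

During phase $u$, as long as $x_u\ge2\delta$, apply $(*)$ to $u$ and $u+1$. Both $x_{u-1}+x_{u+1}$ and $x_u+x_{u+2}$ stay at least $1-\eta$, and the owner of $u+1$ moves toward $u+1$. Until $x_{u-1}$ falls below $2\delta$, we also have $x_u\ge1-\eta$. Call this initial part of the phase its *dwell*.

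At the end of the dwell, $1-x_{u+1}\le17\eta$. Each later update at state $0$ multiplies $1-x_{u+1}$ by $1-\lambda^t$, and multiplies $x_u$ by at least that factor. Consequently,

$$x_u\ge0.99(1-\eta)/17\ge1/20>2\delta$$

up to and including the end of the phase. The phase ends because the steps have infinite sum, and (9) then holds for $u+1$.

During a dwell $J$, the mass $x_{u-1}$ falls from at least $1/20$ to below $2\delta$. Since $1-\lambda^t\ge\exp(-2\lambda^t)$, we have $\Lambda_0(J)\ge\frac12\log\frac1{40\delta}$. Properties (i) and (ii) give $\Lambda_s(J)\ge\Lambda_0(J)/(16n^2)-\epsilon$. Thus every dwell is long.

It remains to control reversals near indifference. In phase $u$, each update at state $0$ multiplies $\delta-D_u$ by $1-\lambda^t$, and $D_u$ starts below $-\eta$. The owner of $u$ moves toward $u$ while $D_u<-\eta$, and toward $u+2$ once $D_u>\eta$. Over the updates in between, the product of the factors $1-\lambda^t$ is at least $0.99\cdot7/9$. So $x_u>3/4$ until $D_u$ exceeds $\eta$. It follows that once $x_{u+2}$ reaches $1/2$, it does not decrease before the end of phase $u+1$.

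Let $t_{k+1}$ be the first time after the start of phase $2k+1$ at which $x_{2k+3}\ge1/2$. On $[t_k,t_{k+1})$, player 2 gives action $k$ mass at least $1/2-\eta$. This interval contains the dwell of phase $2k+1$, where the mass is at least $1-\eta$. Since

$$\Big|z_0-4(1-\theta)\sum_l(-1)^l\pi_2(0,l)\Big|\le\tfrac12,$$

the signal $z_0$ is a pulse train.

**Step 3: if $z_{j-1}$ is a pulse train, so is $z_j$.** Let $t_k$ be the times associated with $z_{j-1}$, and call $[t_k,t_{k+1})$ *round $k$*. We claim that, at state $j$, both players give mass at least $1-\xi$ to $k$ at time $t_k$, and to $\{k,k+1\}$ throughout round $k$. This holds at time $t_0$.

The entries of $R+z_{j-1}\mathbb 1[k\text{ odd}]$ differ by at most $2m$. If the opponent's policy gives mass at least $1-\xi$ to a set, it gives mass at least $1-2\xi$ after exploration. Suppose that one action beats another by at least $1$ against every action in that set. Its expected margin is then at least $1-2\xi-4m\xi>1/2$, so the beaten action is not greedy.

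In round $k$, put $\zeta=(-1)^kz_{j-1}\in[-1,5]$. Up to a constant, player 1 receives a bonus $\zeta$ on the actions of parity opposite to $k$. Put $d_k=\ell_{k+1}-\ell_k$, which equals $-1$ except that $d_{m-1}=m-1$. The margins are as follows.

| Player | Comparison | Against $k$ | Against $k+1$ |
|---|---|---|---|
| 1 | $k$ over $k-1$ | $d_{k-1}+7-\zeta$ | large |
| 1 | $k+1$ over $k+2$ | large | $2+\zeta$ |
| 2 | $k$ over $k-1$ | $d_{k-1}+2$ | large |
| 2 | $k+1$ over $k+2$ | large | $7$ |
| both | $k$ over any action outside $\{k-1,\dots,k+2\}$ | large | large |
| 1 | $k+1$ over $k$ | $\zeta-2$ | $d_k+7+\zeta$ |
| 2 | $k+1$ over $k$ | $-7$ | $d_k+2$ |

Here "large" means at least $m/2-11$, because the beaten action meets an entry $-m$.

All margins in the first five rows are at least $1$. Thus the greedy actions stay in $\{k,k+1\}$, and both players keep mass at least $1-\xi$ on this set.

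On the long subinterval where $\zeta\ge3$, player 1 moves toward $k+1$, by the sixth row. Its mass there reaches $1-\xi$ within total step $\log(16m)+1/100$. By the last row, player 2 then does the same within the rest of that subinterval. By the last column, both keep moving toward $k+1$ until the round ends. This proves the claim.

We now compute $z_j$. In round $k$, the joint action in (7) lies outside $\{k,k+1\}^2$ with probability at most $3\xi$. If $k\not\equiv m-1$, the four entries of $R$ on this block lie in $[\ell_k-7,\ell_k]$. If $k\equiv m-1$, then $R(0,0)=m/2$, and the other three entries are within $6$ of $-m/2$. Write $x=\pi_1(j,0)$ and $y=\pi_2(j,0)$. Using $|z_{j-1}|\le5$, we get

$$\Big|\frac m8z_j-\ell_k\Big|\le13\quad(k\not\equiv m-1),\qquad\Big|\frac m8z_j-m\big(xy-\tfrac12\big)\Big|\le13\quad(k\equiv m-1).$$

Since $m\ge128$, it follows that $|z_j|\le5$. Counting rounds modulo $m$, we also have:

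- $z_j\ge-1$ in rounds $0,\dots,m/2-1$, and $z_j\ge3$ in round $0$;
- $z_j\le1$ in rounds $m/2,\dots,m-2$, and $z_j\le-3$ in round $m-2$;
- in round $m-1$, $z_j\le1$ when $xy<1/2$, and $z_j\ge-1$ when $xy\ge1/2$.

In round $m-1$, suppose that a player's opponent gives mass at least $1/8$ to action $0$. By the last two rows of the table, the margin of $0$ over $m-1$ is at least $m(1/8-\xi)-7-1/4>1/2$. This gives a second rule.

> $(**)$ In round $m-1$, a player whose opponent gives mass at least $1/8$ to action $0$ moves toward $0$.

Hence $xy$, having reached $1/2$ at some time $t^*$, does not decrease during the rest of that round. Every round contains a long interval. So $z_j$ is a pulse train, whose times after $t_0$ are alternately the start of a round congruent to $m/2$ and the next time $t^*$.

**Step 4: the Nash gap.** By induction, Step 3 applies at state $L$. Consider any of the infinitely many rounds congruent to $m-1$ there. In such a round, $y$ passes from at most $\xi$ to at least $1-\xi$, in steps of size at most $1/100$.

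By $(**)$, an update made when $y\ge1/8$ replaces $y-x$ by at most $(1-\lambda^t)(y-x)$. Therefore $y-x\le1/8+1/100$ throughout the round.

Whenever $y\in[0.45,0.55]$, we thus have $x\ge0.315$ and $\pi_2(L,m-1)>0.44$. Player 2 does not affect the transition out of $L$, so the true Q-function satisfies

$$Q_2(L,0;\pi)-Q_2(L,m-1;\pi)\ge\frac{(m+1)x-7-2m\xi}m\ge x-\frac8m>\frac14.$$

By (1), moving player 2's mass at $L$ from $m-1$ to $0$ raises $V_2(L,\cdot)$ by at least $0.11$. This proves (6).

Finally, suppose that $c_2=1$ and $\beta\le1/(100n)$. Let $t$ be the first time in such a round with $y\ge1/2$. By (i), the total step on $[t,2t)$ is at most $2\beta/p\le0.04$. Hence $y\in[0.45,0.55]$ on this whole interval, and the average gap over $[0,2t)$ is at least $1/20$. ∎

**Corollary 1.** *Fix $\gamma$ and $m$ as in Theorem 2, step sizes as in Assumption 1, and $\varepsilon\in(0,1/10)$. Consider two-player games with $n$ states, $m$ actions per player and $p\ge1/(2n)$. Let $\bar\kappa_n$ be the supremum of all $x$ such that $\kappa+\theta\le x$ guarantees $\limsup_t\mathrm{Gap}(\pi^t)\le\varepsilon$ almost surely in every such game. Then $\bar\kappa_n=e^{-\Theta(n)}$ as $n\to\infty$. The same holds if only team games are considered.*

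*Proof.* Theorem 1 bounds $\bar\kappa_n$ from below. Theorem 2(b) gives $\bar\kappa_n\le2\sigma$ for large $n$. ∎

**Remark 1.** If the initial distribution has $\mu(L)\ge1/2$, the deviation in Step 4 gains more than $1/20$ from $\mu$. The policies therefore leave the set $\mathsf{NE}(1/20)$ of [1] infinitely often. This is compatible with the superlevel-set guarantees of [1, 2], and shows that those sets can contain policies far from equilibrium that the algorithm visits forever.

**Remark 2.** Assuming finitely many equilibria does not remove the obstruction. The proof of Theorem 2(a) tolerates all sufficiently small nonnegative perturbations of the rewards, because these preserve the history argument in Step 1 and can be absorbed in the critic error. For almost all rewards, the stationary equilibria are finite in number [17].

## 6 Conclusion

Decentralized actor-critic learning tolerates a departure from exact potential structure of size $e^{-\Theta(n)}$, and in the worst case no more. The loss arises because continuation values can amplify a small oscillation by a constant factor per state. The algorithm's own exploration suffices to start this oscillation in a team game, and a threshold on policy updates prevents it.

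We have not optimized the exponent $1/4$, and the probability in (6) may be very small under uniform initialization. For two players and fixed $\gamma$, our bounds place $\log(1/\bar\kappa_n)$ between the orders $n\log m$ and $nm$. Its exact dependence on $m$ remains open.

## A Auxiliary Results

We use two facts about the zero set $X\subset\mathbb R^D$ of a real polynomial of degree at most $d$, where $d,D\ge2$.

- The set $X$ has at most $d(2d-1)^{D-1}$ connected components [14].
- A component contained in a ball of radius $r$ has geodesic diameter at most $2r\,c_D\,d(4d-5)^{D-2}$, where $c_D=2\Gamma(\frac12)\Gamma(\frac{D+1}2)/\Gamma(\frac D2)\le3\sqrt D$ [15].

**Lemma 2.** *For $0<\epsilon\le1$, the set $\phi(\{g\le\epsilon\})$ has Lebesgue measure at most $H^3N^{CNmn}(\sqrt\epsilon+\kappa)$.*

*Proof.* Introduce $D\le3Nmn$ real variables $x_i(s,a_i)$, $y_i(s,a_i)$ and $v_i(s)$. Set $\pi_i(s,a_i)=x_i(s,a_i)^2$. Let $\mathcal A_i(s,a_i)$ be the formula for $\mathrm{Adv}_i$ with $v_i$ in place of $V_i$. It is a polynomial of degree at most $2N-1$. Define $X$ by the equations

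$$\sum_{a_i}x_i(s,a_i)^2=1,\qquad\sum_{a_i}x_i(s,a_i)^2\mathcal A_i(s,a_i)=0,\qquad\mathcal A_i(s,a_i)+y_i(s,a_i)^2=\epsilon.$$

The first two families say that $\pi\in\Pi$ and $v_i=V_i(\pi)$. Hence $X$ maps onto $\{g\le\epsilon\}$ and lies in a ball of radius $2H\sqrt D$. Summing squares presents $X$ as the zero set of one polynomial of degree at most $4N+2$. Thus $X$ has at most $N^{CNmn}$ components, each of geodesic diameter at most $HN^{CNmn}$.

On $X$ we have $\pi_i(s)^\top\mathrm{Adv}_i(s)=0$ and $\mathrm{Adv}_i\le\epsilon$. Therefore $\pi_i(s)^\top|\mathrm{Adv}_i(s)|\le2\epsilon$. Since $|\mathrm{Adv}_i|\le2H$,

$$\sum_{i,s,a_i}\pi_i(s,a_i)\,\mathrm{Adv}_i(s,a_i)^2\le4NnH\epsilon.$$

Along a unit-speed path in $X$, the function $\phi$ is Lipschitz, and $\dot\pi=2x\dot x$ coordinatewise. By (3) and the Cauchy–Schwarz inequality, almost everywhere,

$$|\dot\phi|\le2H\sqrt{4NnH\epsilon}+2\sqrt N\kappa.$$

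The image of each component is therefore an interval whose length is at most this bound times the geodesic diameter. Summing over the components proves the lemma. ∎

*Proof of Lemma 1.* Put $\epsilon'=\epsilon/(9H)$. All estimates below are for $T\to\infty$, and are uniform in $\beta$, $\pi^0$ and the balanced history.

*Visits.* Let $X_t$ be an indicator whose conditional mean, given the earlier stages, is at least $\varpi$. For deterministic weights $u_t\in[0,1]$, the process $\exp(-\sum_t u_t(X_t-\varpi/2))$ is a supermartingale. Its maximal inequality gives

$$\Pr\Big(\exists\,t_2:\ \sum_{t_1\le t<t_2}u_t(X_t-\varpi/2)\le-h\Big)\le\exp(-h).$$

Take $u_t=((t_1+1)/(t+1))^c$ and $h=\epsilon'(t_1+1)^c$, and sum over $t_1\ge T$. With probability $1-o(1)$, every interval $J\subset[T,\infty)$ satisfies

$$\sum_{t\in J}(t+1)^{-c}X_t\ge\frac\varpi2\sum_{t\in J}(t+1)^{-c}-\epsilon'.\tag{10}$$

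We apply this to visits to states, with $(c,\varpi)=(c_2,p)$, and to visits to pairs $(s,a_i)$, with $(c,\varpi)=(c_1,p\theta/m)$. Since $\nu^{t+1}\le t+1$, we obtain (ii).

Next take $u_t=1$, $t_1=T$ and $h=pT/4$. Together with balance, this gives $\nu^t(s)\ge pt/2$ for all $t\ge T$, with probability $1-o(1)$. The first part of (i) follows.

Cut $[T,\infty)$ into consecutive *epochs*, on each of which $\sum(t+1)^{-c_1}$ lies between $4m/(p\theta)$ and $4m/(p\theta)+1$. By (10), each critic entry receives total step at least $1$ in every epoch, and is visited at least $T^{c_1}$ times in the first. The total actor step in an epoch is $O(T^{c_1-c_2})$. By (2), for large $T$, the total variation of $Q^t:=Q_i^\theta(\pi^t)$ over an epoch is at most $\epsilon'$ in the maximum norm.

*Noise.* Given the history up to $s^t$ and the action $a_i^t$, the critic's target has mean $(\mathcal T^tq_i^t)(s^t,a_i^t)$. Here $\mathcal T^t$ is a $\gamma$-contraction in the maximum norm with fixed point $Q^t$. Let $w^t$ be the target minus this mean. Since $\|q_i^t\|_\infty\le H$, we have $|w^t|\le2H$.

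Define $\Xi^T=0$, and update $\Xi^t$ with the same entries and steps as $q_i^t$, but with target $w^t$. After $k$ further visits, an entry of $\Xi$ is a weighted sum of $k$ martingale differences. Given the initial history, the weights are deterministic and sum to at most $1$. They are nondecreasing, because $(j+1)^{c_1}-j^{c_1}\le1$, so each is at most $k^{-c_1}$.

By Azuma's inequality, this entry exceeds $\epsilon'$ in absolute value with probability at most $2\exp(-\epsilon'^2k^{c_1}/(8H^2))$. Summing over $k\ge T^{c_1}$ shows that, with probability $1-o(1)$, we have $\|\Xi^t\|_\infty\le\epsilon'$ at all times after the first epoch.

*Contraction.* Put $f^t=q_i^t-Q^t-\Xi^t$. An update with step $u$ replaces the visited entry $f$ by $(1-u)f+u\chi$, where $|\chi|\le\gamma(\|f^t\|_\infty+\epsilon')$. It also adds $Q^t-Q^{t+1}$ to the whole vector.

At the start of an epoch after the first, let $F=\max\{\|f^t\|_\infty,H\epsilon'\}$. By induction, during that epoch $\|f^t\|_\infty$ is at most $F$ plus the variation of $Q^t$ so far. Hence it is at most $F+\epsilon'$. For each entry, the product of the factors $1-u$ over the epoch is at most $1/2$. At the end of the epoch, therefore,

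$$\|f^t\|_\infty\le\frac{1+\gamma}2F+3\epsilon'.$$

Initially $F\le4H$. After a number of epochs depending only on $\gamma$ and $\epsilon'$, we have $F\le7H\epsilon'$ in every further epoch. Let $T'$ be that time. Then $\|q_i^t-Q^t\|_\infty\le9H\epsilon'=\epsilon$ for all $t\ge T'$, which is (iii).

The total actor step on $[T,T')$ is $O(T^{c_1-c_2})$, which completes (i). The argument used only an upper bound on the movement of the policies, so it also covers skipped updates. ∎
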